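\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tv}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}

\title{Common Noise Hides the Interaction of All $N$ Players\\ in Generic Monotone Mean Field Games on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the joint law of all $N$ players of a Nash game on the torus. The players are correlated by a common noise and by their interaction, and we show that the first correlation can hide the second. The game has quadratic control cost, smooth Lasry--Lions monotone couplings, nondegenerate individual noise and i.i.d.\ initial states. The common noise is additive and nonzero, but may be scalar and arbitrarily small. After generic smooth potentials are added to the costs, the total variation distance between the $N$ equilibrium states at any fixed positive time and $N$ conditionally independent copies of the Mean Field Game state tends to zero. This remains true jointly with an observation of the common noise that has an independent Brownian error of size $\varepsilon_N\gg N^{-1/2}$. An example shows that genericity cannot be dropped and that this threshold is sharp. The proof relies on a bracket condition on the space of measures and on averaging over small shifts of the common noise.
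\end{abstract}

\section{Introduction}

Mean Field Games (MFG), due to Lasry and Lions \cite{LL07} and to Huang, Malham\'e and Caines \cite{HMC06}, replace a large symmetric game by a model whose players are independent given the common noise. We refer to \cite{CD18,CDLL19} for the general theory. A basic problem is to decide how much of the finite population this model describes correctly.

Let $\hat X^{(N)}_t=(\hat X^{(N)}_{it}:1\le i\le N)$ be the equilibrium states of the $N$-player game, and let $\hat m_t$ be the conditional law of the MFG state given the common noise $\tilde W$. For a Linear-Quadratic-Gaussian (LQG) game, Jian, Song and Ye \cite{JSY23} found convergence rates for one player and for the empirical measure. They point out that the players are correlated for two reasons, the mean field coupling and the common noise, and they separate the two by an explicit decomposition. In that decomposition the coupling acts through the empirical mean, which is exactly the quantity that the common noise moves. This suggests the following question.
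\begin{itemize}
\item[(Q)] Can the common noise hide the coupling altogether? That is, can the law of the \emph{whole} population satisfy
\[
\big\|\cL\big(\hat X^{(N)}_t\big)-\E\big[\hat m_t^{\otimes N}\big]\big\|_{\tv}\longrightarrow0\,?
\]
\end{itemize}
For a nonlinear game this looks unlikely. The coupling changes the fluctuations of infinitely many statistics, whereas the noise only translates the population.

Without common noise, independence is known to stop at $o(N)$ particles. Ben Arous and Zeitouni \cite{BZ99} proved it for $k=o(N)$ particles of mean field Gibbs measures. For diffusions, Lacker \cite{Lac23} bounded the relative entropy of $k$ particles by $O(k^2/N^2)$ and showed that this order is optimal. Arnese and Lacker \cite{AL26} extended the bound to smooth nonlinear interactions and obtained the Wasserstein rate $k/N$ for games. In the high temperature Curie--Weiss model the total variation distance has a positive limit when $k$ is proportional to $N$ \cite{JKLM23}.

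With common noise, Nikolaev \cite{Nik24} bounds the conditional relative entropy of all $N$ particles by a constant. For interaction through the conditional mean, Cardaliaguet and Jourdain \cite{CJ26} obtain a total variation bound of order $(k/N)^{1/2}$ for a modified particle system. For games, \cite{CDLL19,DLR19,DLR20} compare the Nash equilibrium with an auxiliary system that is still interacting. None of these results gives asymptotic conditional independence for $k=N$.

Our main contribution is a positive answer to (Q) for generic smooth monotone games on the torus with quadratic control cost (Theorem \ref{t:main}). Generic means that the potentials added to the running and terminal costs lie in a dense $G_\delta$ set. The interaction need not be small or of finite rank, and one scalar common noise suffices in every dimension. Theorem \ref{t:particle} gives the underlying criterion, which also applies to particle systems and to explicit models. Theorem \ref{t:sharp} shows that exceptional potentials exist, and that the interaction can become visible again once $\tilde W$ is known to precision $N^{-1/2}$. The results concern one time $t$ and give no rate. They do not include the LQG model on the line.

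The proof has three parts. Given $\tilde W$, the law of the population is close to $\hat m_t^{\otimes N}$ times a function of finitely many fluctuation statistics. Here we use the Girsanov expansion of Sznitman \cite{Szn84} and of Shiga and Tanaka \cite{ST85}. Next, replacing $\tilde W$ by $\tilde W+h/\sqrt N$ barely changes its law, but translates the fluctuations by an amount of order one. Under a bracket condition these translations are dense. This step follows the infinite-dimensional H\"ormander theory of \cite{Oco88,MP06,HM11} and uses roughness of Brownian paths as in \cite{FS13}. Finally, averaging over the translations removes the function found in the first part. Such averaging is familiar from Le Cam's theory of experiments \cite{LeC86}. A separate high frequency argument shows that the equilibrium feedback, which is not explicit, generically satisfies the bracket condition.

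Section \ref{s:setup} gives the setting and the results. Section \ref{s:proof} deduces Theorems \ref{t:main} and \ref{t:particle} from five propositions. Four of them are proved in Sections \ref{s:lik}--\ref{s:nash}. Section \ref{s:sharp} proves Theorem \ref{t:sharp}, and the Appendix proves the remaining proposition, on the master equation.

\section{Problem setup and main results}\label{s:setup}

\subsection{The equilibrium of the Mean Field Game}

Fix $T>0$. Let $\T^d=(\R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure $\ell$, and let $\cP$ be the compact set of probability measures on $\T^d$. We identify measures with their densities, and write $\la m,f\ra=\int f\,dm$ and $e_k(x)=e^{ik\cdot x}$. The norm $\|\cdot\|_{\tv}$ is the total mass of the variation, and $\|\cdot\|_n$ is the norm of the Sobolev space $H^n(\T^d)$.

For a function $\Phi(t,x,m)$, let $\delta\Phi(t,x,m,y)$ be its linear functional derivative in $m$, normalized to have zero $\ell$-mean in $y$. We write $\Phi\in\cS$ if all the iterated derivatives $\delta^i\Phi(t,x,m,y_1,\dots,y_i)$, $i\ge0$, exist and have jointly continuous derivatives of all orders in $(t,x,y_1,\dots,y_i)$. Let $|\Phi|_{i,j}$ be the largest supremum norm of $\Phi,\delta\Phi,\dots,\delta^i\Phi$ and their derivatives of order at most $j$ in the space variables. For vector fields $u,v\in\cS^d$, set
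\[
\nabla_u\Phi=u\cdot D_x\Phi+\int u(t,y,m)\cdot D_y\delta\Phi(t,x,m,y)\,m(dy),
\qquad [u,v]=\nabla_uv-\nabla_vu .
\]

The common noise is $\sigma\tilde W$, where $\tilde W$ is an $r$-dimensional Brownian motion and $\sigma$ is a constant $d\times r$ matrix with columns $\sigma_j$. Put $\cD_j=\nabla_{\sigma_j}$. For $z\in\R^r$, let $\Phi^z(t,x,m)$ be the value of $\Phi$ after both $x$ and $m$ are translated by $\sigma z$. Then
\begin{equation}\label{e:shift}
\partial_{z_j}\Phi^z=(\cD_j\Phi)^z,\qquad [u,v]^z=[u^z,v^z],\qquad
\cD_j[u,v]=[\cD_ju,v]+[u,\cD_jv].
\end{equation}

Let $W$ be a $d$-dimensional Brownian motion and let $X_0$ have law $m_0$, with $X_0,W,\tilde W$ independent. Given a flow $(m_t)$ adapted to $\tilde W$, the representative player controls $dX_t=\alpha_t\,dt+dW_t+\sigma\,d\tilde W_t$ and minimizes
\begin{equation}\label{e:cost}
\E\Big[\int_0^T\Big(\tfrac12|\alpha_t|^2+F(X_t,m_t)+V_1(X_t)\Big)dt+G(X_T,m_T)+V_2(X_T)\Big].
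\end{equation}
Here $p=(V_1,V_2)\in C^\infty(\T^d)^2$ is a pair of potentials. The flow is an equilibrium if $m_t$ is the conditional law of the optimal state given $\tilde W$.

\begin{assumption}\label{a:cost}
The functions $F,G\in\cS$ do not depend on $t$ and are monotone: for all $m,m'\in\cP$,
\[
\la m-m',F(\cdot,m)-F(\cdot,m')\ra\ge0,\qquad \la m-m',G(\cdot,m)-G(\cdot,m')\ra\ge0 .
\]
\end{assumption}

For $b\in\cS^d$, consider the conditional McKean--Vlasov equation
\begin{equation}\label{e:mv}
d\bar X_t=b(t,\bar X_t,m_t)\,dt+dW_t+\sigma\,d\tilde W_t,\qquad m_t=\cL(\bar X_t\mid\tilde W).
\end{equation}
The generator of $(t,\bar X_t,m_t)$ is
\[
\cA_b\Phi=\partial_t\Phi+\tfrac12\Delta_x\Phi+\tfrac12\int\Delta_y\delta\Phi\,dm+\nabla_b\Phi+\tfrac12\sum_j\cD_j^2\Phi ,
\]
and the master equation of the game reads
\begin{equation}\label{e:master}
\cA_bU+\tfrac12|b|^2+F+V_1=0,\qquad b=-D_xU,\qquad U(T)=G+V_2 .
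\end{equation}
By Proposition \ref{p:master} below, it has a unique solution $U^p\in\cS$. As in \cite{CDLL19}, the MFG equilibrium is \eqref{e:mv} with the feedback $b^p=-D_xU^p$. We denote its conditional law by $\hat m_t$.

\subsection{The Nash equilibrium of the $N$-player game}

Write $\rho(x)=\frac1N\sum_i\delta_{x_i}$. Player $i$ controls $dX_{it}=\alpha_{it}\,dt+dW_{it}+\sigma\,d\tilde W_t$ and minimizes \eqref{e:cost} with $m_t$ replaced by $\rho(X_t)$.

\begin{assumption}\label{a:init}
The initial states $X_{i0}$ have a common law $m_0\in\cP$. These states, the Brownian motions $W_i$ and $\tilde W$ are all independent.
\end{assumption}

The Nash system is
\begin{equation}\label{e:nash}
\begin{aligned}
&\partial_tv^i+\tfrac12\sum_j\Delta_jv^i+\tfrac12\sum_{l=1}^r\Big(\sum_j\sigma_l\cdot D_j\Big)^2v^i
-\tfrac12|D_iv^i|^2-\sum_{j\ne i}D_jv^j\cdot D_jv^i\\
&\qquad+F(x_i,\rho(x))+V_1(x_i)=0,\qquad v^i(T,x)=G(x_i,\rho(x))+V_2(x_i).
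\end{aligned}
\end{equation}
For the solvability of such uniformly parabolic systems, see \cite{BF02,XZ18}. We take any classical solution. The equilibrium path $\hat X^{(N)}$ is driven by the closed-loop controls $\alpha_{it}=-D_iv^i(t,\hat X^{(N)}_t)$.

\subsection{Main result}

Let $\bar X^{(N)}$ consist of the $N$ solutions of \eqref{e:mv} driven by $(X_{i0},W_i,\tilde W)$. They are i.i.d.\ given $\tilde W$, so for $b=b^p$ we have $\cL(\bar X^{(N)}_t)=\E[\hat m_t^{\otimes N}]$. Let $W'$ be an $r$-dimensional Brownian motion independent of everything else. For $\varepsilon\ge0$, define
\[
d_N(t,\varepsilon)=\big\|\cL\big(\hat X^{(N)}_t,\tilde W+\varepsilon W'\big)-\cL\big(\bar X^{(N)}_t,\tilde W+\varepsilon W'\big)\big\|_{\tv},
\]
where the second component is the whole path on $[0,T]$.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:cost}--\ref{a:init} hold and let $\sigma\neq0$. There is a dense $G_\delta$ set $\mathcal R\subset C^\infty(\T^d)^2$, depending only on $F,G,\sigma,T$, such that for every $p\in\mathcal R$, $m_0\in\cP$ and $t\in(0,T]$,
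\[
\lim_{N\to\infty}\big\|\cL\big(\hat X^{(N)}_t\big)-\E\big[\hat m_t^{\otimes N}\big]\big\|_{\tv}=0 .
\]
More strongly, $d_N(t,\varepsilon_N)\to0$ whenever $\sqrt N\varepsilon_N\to\infty$.
\end{theorem}

Thus the two populations at time $t$ can be coupled so that, with probability tending to one, every player has exactly the same position in both.

To state the criterion behind this result, let $\mathfrak L(b)$ be the linear span of the brackets
\[
[u_1,[u_2,\dots,[u_{n-1},u_n]\dots]],\qquad n\ge1,
\]
in which each $u_i$ is of the form $\cD^\alpha b$ for a multi-index $\alpha$ with $|\alpha|\ge1$. The bracket condition is:
\begin{itemize}
\item[(H)] For every $(t,m)$, the set $\{v(t,\cdot,m):v\in\mathfrak L(b)\}$ is dense in $C(\T^d;\R^d)$.
\end{itemize}
Let $X^{(N)}$ be the particle system
\begin{equation}\label{e:particle}
dX^{(N)}_{it}=b\big(t,X^{(N)}_{it},\rho(X^{(N)}_t)\big)dt+dW_{it}+\sigma\,d\tilde W_t,\qquad X^{(N)}_{i0}=X_{i0}.
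\end{equation}

\begin{theorem}\label{t:particle}
Let Assumption \ref{a:init} hold and let $b\in\cS^d$ satisfy {\rm(H)}. If $t\in(0,T]$ and $\sqrt N\varepsilon_N\to\infty$, then
\[
\big\|\cL\big(X^{(N)}_t,\tilde W+\varepsilon_NW'\big)-\cL\big(\bar X^{(N)}_t,\tilde W+\varepsilon_NW'\big)\big\|_{\tv}\longrightarrow0 .
\]
\end{theorem}

\begin{example}
Let $d=r=1$, $\sigma\ne0$ and $b(x,m)=\int J(x-y)\,m(dy)+c(\sin x+\sin2x)$, with $J$ smooth and $c\neq0$. The operator $\cD_1$ annihilates the convolution, so the complexification of $\mathfrak L(b)$ contains $e_{\pm1}$ and $e_{\pm2}$. Since $[e_k,e_l]=i(l-k)e_{k+l}$, it contains every $e_k$. Hence Theorem \ref{t:particle} applies, whatever the kernel $J$.
\end{example}

\begin{theorem}\label{t:sharp}
Let $d=r=1$, $\sigma\in\R$, $F(x,m)=\int\cos(x-y)\,m(dy)$ and $G=0$, so that Assumption \ref{a:cost} holds. Let Assumption \ref{a:init} hold with $m_0=\ell$, and fix $t\in(0,T]$.
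\begin{enumerate}
\item For $p=0$, we have $\liminf_N\|\cL(\hat X^{(N)}_t)-\E[\hat m_t^{\otimes N}]\|_{\tv}>0$.
\item For all $p$ in a neighborhood of $0$, the convergence $d_N(t,\varepsilon_N)\to0$ implies $\sqrt N\varepsilon_N\to\infty$.
\end{enumerate}
\end{theorem}

In this example, for $\sigma\ne0$ and $p\in\mathcal R$ near $0$, the condition $\sqrt N\varepsilon_N\to\infty$ is therefore necessary and sufficient. For $\sigma=0$ the distance $d_N$ does not depend on $\varepsilon$, so the answer to (Q) is negative on an open set of potentials.

\section{Proof of the main result with five propositions}\label{s:proof}

The first three propositions reduce Theorem \ref{t:main} to Theorem \ref{t:particle}. Put $n_0=d+4$. For $n\ge n_0$ we view $\cP$ as a convex subset of $H^{-n}$. Derivatives on a convex set are the multilinear maps in Taylor's formula between points of that set.

\begin{prop}\label{p:master}
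Under Assumption \ref{a:cost}, equation \eqref{e:master} has a unique solution $U^p\in\cS$ for every smooth $p$. For each integer $n\ge n_0$ there are maps $\cU_t:\R^r\times\cP\times(H^{n+1})^2\to H^{n+1}$ such that
\begin{equation}\label{e:cU}
(U^p)^z(t,\cdot,\nu)=\cU_t\big(z,\nu,p(\cdot+\sigma z)\big).
\end{equation}
These maps and their derivatives of each order are bounded, uniformly in $t,z,\nu$ and in $p$ from bounded sets. In particular, $p\mapsto U^p$ is continuous for every $|\cdot|_{i,j}$.
\end{prop}

\begin{prop}\label{p:generic}
Under Assumption \ref{a:cost}, if $\sigma\ne0$, then $b^p$ satisfies {\rm(H)} for all $p$ in a dense $G_\delta$ subset $\mathcal R$ of $C^\infty(\T^d)^2$.
\end{prop}

\begin{prop}\label{p:nash}
Let Assumptions \ref{a:cost}--\ref{a:init} hold, and let $X^{(N)}$ solve \eqref{e:particle} with $b=b^p$. Then, on path space,
\[
\|\cL(\hat X^{(N)},\tilde W)-\cL(X^{(N)},\tilde W)\|_{\tv}\le CN^{-1/2}.
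\]
\end{prop}

\subsection{Preliminaries}

Fix $b\in\cS^d$, $m_0\in\cP$ and $t\in(0,T]$. For a continuous path $\theta:[0,T]\to\R^r$ with $\theta_0=0$, let $Y^\theta_i$ and $Z^\theta_i$ start from $X_{i0}$ and solve
\begin{align*}
dY^\theta_{is}&=b^{\theta_s}(s,Y^\theta_{is},\nu^\theta_s)\,ds+dW_{is},\qquad \nu^\theta_s=\cL(Y^\theta_{is}),\\
dZ^\theta_{is}&=b^{\theta_s}(s,Z^\theta_{is},\rho(Z^\theta_s))\,ds+dW_{is}.
\end{align*}
Given $\tilde W=\theta$, these are the processes $\bar X^{(N)}_i-\sigma\theta$ and $X^{(N)}_i-\sigma\theta$. Write
\[
P_N^\theta=\cL(Z^\theta_{1t},\dots,Z^\theta_{Nt}),\qquad Q_N^\theta=(\nu^\theta_t)^{\otimes N},\qquad \|\cdot\|_*=\|\cdot\|_{-n_0}.
\]

\begin{lemma}\label{l:basic}
Uniformly in $s,\theta,\theta'$ and $N$, we have $|Y^\theta_{is}-Y^{\theta'}_{is}|\le C\|\theta-\theta'\|_\infty$ and
\[
\E\|\rho(Y^\theta_s)-\nu^\theta_s\|_*^4\le CN^{-2},\qquad \E\|\rho(Z^\theta_s)-\nu^\theta_s\|_*^2\le CN^{-1}.
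\]
\end{lemma}
\begin{proof}
The map $y\mapsto\delta_y$ is bounded and Lipschitz for $\|\cdot\|_*$, and $b^z(s,y,\nu)$ is Lipschitz in $(z,y,\nu)$ for this norm. Gronwall's lemma gives the first bound. The second is the moment bound for an average of bounded i.i.d.\ Hilbert space valued variables. Gronwall's lemma also gives $|Z^\theta_{is}-Y^\theta_{is}|\le C\int_0^s\|\rho(Y^\theta_\tau)-\nu^\theta_\tau\|_*\,d\tau$, which implies the third.
\end{proof}

We use the following standard facts about $\partial_s\nu=\frac12\Delta\nu-\dv(\beta\nu)$, where $\beta$ is continuous in time with values in $C^\infty(\T^d;\R^d)$. The propagator is bounded on every Sobolev space and is smoothing over positive times. A solution started from a probability measure at time $0$ is strictly positive for $s>0$, is $C^1$ in $s>0$ with values in $C^\infty$, and satisfies
\begin{equation}\label{e:smooth}
\|D^j\nu_s\|_{L^1}\le C_js^{-j/2}.
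\end{equation}
The constants depend only on $T$ and on bounds for $\beta$ and its space derivatives.

\subsection{The two sources of correlation}

A \emph{cylinder function} of a signed measure $\eta$ is a function $\Psi(\eta)=\psi(\la\eta,g_1\ra,\dots,\la\eta,g_k\ra)$, with $\psi$ bounded and continuous and $g_1,\dots,g_k$ bounded and measurable. The next proposition describes the effect of the coupling.

\begin{prop}\label{p:lik}
For every $\theta$ and $\epsilon>0$ there is a cylinder function $\Psi$ such that, whenever $\theta_N\to\theta$ uniformly,
\[
\limsup_N\Big\|P_N^{\theta_N}-\Psi\big(\sqrt N(\rho-\nu_t^{\theta_N})\big)\,Q_N^{\theta_N}\Big\|_{\tv}\le\epsilon .
\]
\end{prop}

The last proposition describes the effect of the common noise. Fix a countable $\mathbb Q$-linear subspace $\Gamma$ of $C_c^\infty((0,t);\R^r)$ that is dense in it for the supremum norm. Its elements are extended by zero to $[0,T]$. Let $L^2_0(\mu)$ be the space of functions in $L^2(\mu)$ with mean zero.

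\begin{prop}\label{p:dense}
For every $\theta$ there is a $\mathbb Q$-linear map $S:\Gamma\to C(\T^d)$ such that, for each $h\in\Gamma$,
\[
\nu_t^{\theta+\epsilon h}=\big(1+\epsilon Sh+o(\epsilon)\big)\,\nu^\theta_t\quad\text{uniformly on }\T^d\text{ as }\epsilon\to0 .
\]
If {\rm(H)} holds, then $S(\Gamma)$ is dense in $L^2_0(\nu^\theta_t)$ for Wiener almost every $\theta$.
\end{prop}

\subsection{Proof of Theorems \ref{t:main} and \ref{t:particle}}

Theorem \ref{t:main} follows from Theorem \ref{t:particle} and Propositions \ref{p:master}--\ref{p:nash} by the triangle inequality. We prove Theorem \ref{t:particle}. Since $\Gamma$ is a countable abelian group, there are finite sets $\Gamma_n\subset\Gamma$ such that
\begin{equation}\label{e:folner}
|\Gamma_n\triangle(\Gamma_n+h)|/|\Gamma_n|\to0\qquad\text{for every }h\in\Gamma .
\end{equation}

\emph{Step 1: shifting the noise.} Let $M^\theta_N$ be the signed measure $P^\theta_N-Q^\theta_N$ translated by $\sigma\theta_t$ in each coordinate. Let $O_N^\theta=\cL(\theta+\varepsilon_NW')$. We have to show that
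\[
\Delta_N:=\big\|\E\big[M_N^{\tilde W}\otimes O_N^{\tilde W}\big]\big\|_{\tv}\to0 .
\]
By the Cameron--Martin formula and Pinsker's inequality, a shift by $h/\sqrt N$ changes the Wiener measure by at most $\|\dot h\|_{L^2}/\sqrt N$ in total variation. It changes $O_N^\theta$ by at most $\|\dot h\|_{L^2}/(\sqrt N\varepsilon_N)$. Hence, for fixed $h\in\Gamma$,
\[
\big\|\E\big[M_N^{\tilde W}\otimes O_N^{\tilde W}\big]-\E\big[M_N^{\tilde W+h/\sqrt N}\otimes O_N^{\tilde W}\big]\big\|_{\tv}\to0 .
\]
Average over $h\in\Gamma_n$. Since $h_t=0$, the translation in the definition of $M_N$ does not depend on $h$. Fatou's lemma for bounded sequences gives
\begin{equation}\label{e:Dn}
\limsup_N\Delta_N\le\E[I_n(\tilde W)],\qquad
I_n(\theta):=\limsup_N\Big\|\frac1{|\Gamma_n|}\sum_{h\in\Gamma_n}\big(P_N^{\theta+h/\sqrt N}-Q_N^{\theta+h/\sqrt N}\big)\Big\|_{\tv}.
\end{equation}
As $I_n\le2$, it suffices to prove that $I_n(\theta)\to0$ whenever $S(\Gamma)$ is dense.

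\emph{Step 2: the Gaussian limit.} Fix such a $\theta$, and put $\mu=\nu^\theta_t$ and $H=L^2_0(\mu)$. Identify $H$ with the space of square summable sequences by an orthonormal basis. Let $\gamma$ be the standard Gaussian measure on $\R^{\mathbb N}$, and $\xi$ the associated isonormal process on $H$, extended to $L^2(\mu)$ by $\xi(1)=0$. For $a\in H$, define
\[
T_a\lambda(\xi)=\lambda(\xi-a)\,e^{\xi(a)-\|a\|^2/2},\qquad\lambda\in L^1(\gamma).
\]
This is the density of the translate of $\lambda\gamma$ by $a$. So $T_a$ is an isometry of $L^1(\gamma)$, and $T_aT_{a'}=T_{a+a'}$.

Under $\mu^{\otimes N}$, the field $\eta_N=\sqrt N(\rho-\mu)$ converges to $\xi$ in finite-dimensional distributions. By Proposition \ref{p:dense}, $\nu_t^{\theta+h/\sqrt N}=(1+s_N/\sqrt N)\mu$, where $\la\mu,s_N\ra=0$ and $s_N\to Sh$ uniformly. Expanding the logarithm,
\[
\frac{dQ_N^{\theta+h/\sqrt N}}{d\mu^{\otimes N}}=\exp\Big(\la\eta_N,Sh\ra-\tfrac12\|Sh\|_H^2+o_{\mathbb P}(1)\Big).
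\]
These densities have bounded second moments $(1+\|s_N\|_H^2/N)^N$. For bounded $g$ we also have
\[
\sqrt N\la\rho-\nu_t^{\theta+h/\sqrt N},g\ra=\la\eta_N,g\ra-\la\mu,g\,Sh\ra+o(1).
\]

Take $\Psi$ from Proposition \ref{p:lik}, and let $\lambda=\Psi(\xi)-\E\Psi(\xi)$. Comparing total masses in that proposition, with $\theta_N=\theta$, gives $|\E\Psi(\xi)-1|\le\epsilon$. Now apply it with $\theta_N=\theta+h/\sqrt N$ for each $h\in\Gamma_n$. The last two displays, the central limit theorem and uniform integrability yield
\begin{equation}\label{e:avg}
I_n(\theta)\le2\epsilon+\|\Pi_n\lambda\|_{L^1(\gamma)},\qquad \Pi_n:=\frac1{|\Gamma_n|}\sum_{h\in\Gamma_n}T_{Sh}.
\end{equation}

\emph{Step 3: averaging.} Let $E\subset L^1(\gamma)$ be the closed linear span of the functions $T_{Sh}\lambda'-\lambda'$, with $h\in\Gamma$ and $\lambda'\in L^1(\gamma)$. By \eqref{e:folner}, the contractions $\Pi_n$ tend to zero strongly on $E$. Suppose that $u\in L^\infty(\gamma)$ annihilates $E$. Taking $\lambda'=1$ gives
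\[
\E\big[(u-\E u)\,e^{\xi(a)}\big]=0
\]
for $a\in S(\Gamma)$, and then for all $a\in H$ by density. The exponentials are total in $L^2(\gamma)$, so $u$ is constant. By the Hahn--Banach theorem, $E$ contains every function of mean zero. In particular $\lambda\in E$, and \eqref{e:avg} gives $\limsup_nI_n(\theta)\le2\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. \qed

\section{Proposition \ref{p:lik}: The density created by the coupling}\label{s:lik}

In this section paths are restricted to $[0,t]$ and lifted to $\R^d$, with $X_{i0}\in[0,2\pi)^d$. Then $Y_i^\theta=Y^\theta(\omega_i)$, where the $\omega_i=(X_{i0},W_i)$ are i.i.d. Conversely, $Y_i^\theta$ determines $\omega_i$. In Steps 1 and 2 we often omit $\theta$, and all bounds are uniform in it.

\emph{Step 1: uniform integrability.} Put $\rho_s=\rho(Y_s)$ and $B_s(y)=b^{\theta_s}(s,y,\rho_s)-b^{\theta_s}(s,y,\nu_s)$. Define
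\[
L_N^\theta=\exp\Big(\sum_i\int_0^tB_s(Y_{is})\cdot dW_{is}-\frac12\sum_i\int_0^t|B_s(Y_{is})|^2ds\Big).
\]
By Girsanov's theorem, under the measure with density $L^\theta_N$ the family $(Y_i)$ has the law of $(Z_i)$. Therefore Lemma \ref{l:basic} gives
\begin{equation}\label{e:ui}
\E[L^\theta_N\log L^\theta_N]\le CN\int_0^t\E\|\rho(Z_s)-\nu_s\|_*^2\,ds\le C .
\end{equation}

\emph{Step 2: expansion.} Let $k_s(y,y')$ be $\delta b^{\theta_s}(s,y,\nu_s,y')$ minus its $\nu_s$-mean in $y'$. Taylor's formula gives $\|B_s\|_{n_0}\le C\|\rho_s-\nu_s\|_*$ and
\[
B_s(y)=\frac1N\sum_jk_s(y,Y_{js})+O(\|\rho_s-\nu_s\|_*^2).
\]
In the stochastic integrals, replace $B_s(Y_{is})$ by $\frac1N\sum_{j\ne i}k_s(Y_{is},Y_{js})$. By It\^o's isometry and Lemma \ref{l:basic}, their sum changes by $O(N^{-1/2})$ in $L^2$. Next,
\[
\sum_i|B_s(Y_{is})|^2=N\la\rho_s,|B_s|^2\ra
=\frac1N\sum_{i,j}\la\nu_s,k_s(\cdot,Y_{is})\cdot k_s(\cdot,Y_{js})\ra+O(N\|\rho_s-\nu_s\|_*^3).
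\]
For two independent copies $\omega,\omega'$ of $\omega_1$, set
\begin{align*}
c^\theta(\omega,\omega')&=\frac12\int_0^t\big\la\nu_s,k_s(\cdot,Y_s(\omega))\cdot k_s(\cdot,Y_s(\omega'))\big\ra\,ds,\\
\kappa^\theta(\omega,\omega')&=\int_0^tk_s(Y_s(\omega),Y_s(\omega'))\cdot dW_s(\omega)-c^\theta(\omega,\omega').
\end{align*}
The diagonal terms $c^\theta(\omega_i,\omega_i)$ are bounded and i.i.d., so
\begin{equation}\label{e:ustat}
\log L_N^\theta=\frac1N\sum_{i\ne j}\kappa^\theta(\omega_i,\omega_j)-\E c^\theta(\omega,\omega)+O(N^{-1/2})\quad\text{in }L^1 .
\end{equation}
By Lemma \ref{l:basic}, $\kappa^\theta\in L^2$ and $\E c^\theta(\omega,\omega)$ depend continuously on $\theta$. The kernel $\kappa^\theta$ has mean zero in each variable separately. Every square integrable kernel $\kappa$ with this property satisfies
\begin{equation}\label{e:uvar}
\E\Big|\frac1N\sum_{i\neq j}\kappa(\omega_i,\omega_j)\Big|^2\le2\|\kappa\|_{L^2}^2 .
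\end{equation}

\emph{Step 3: finitely many statistics.} By \eqref{e:ui}, there is $M\ge1$ with $\E(L_N^{\theta'}-M)_+\le\epsilon/3$ for all $N$ and $\theta'$. Bounded continuous functions of the path $Y^\theta$ are dense in $L^2$. Hence $\kappa^\theta$ is within $\epsilon/(6M)$ in $L^2$ of a finite sum
\[
\sum_{j,l}c_{jl}\,\big(f_j(Y^\theta)-\E f_j(Y^\theta)\big)\otimes\big(f_l(Y^\theta)-\E f_l(Y^\theta)\big)
\]
with $f_j$ bounded and continuous. Let $\theta_N\to\theta$. The same approximation holds with $\theta_N$ in place of $\theta$, up to $o(1)$. Write
\[
\zeta_N(f)=\frac1{\sqrt N}\sum_i\big(f(Y_i^{\theta_N})-\E f(Y_i^{\theta_N})\big),\qquad\boldsymbol\zeta_N=(\zeta_N(f_j))_j .
\]
By \eqref{e:ustat}, \eqref{e:uvar} and the law of large numbers for the diagonal terms, there is a quadratic polynomial $q$ such that
\[
\limsup_N\E\big|\log L_N^{\theta_N}-q(\boldsymbol\zeta_N)\big|\le\frac\epsilon{3M}.
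\]
Since $x\mapsto e^x\wedge M$ is $M$-Lipschitz, we get $\limsup_N\E|L_N^{\theta_N}-e^{q(\boldsymbol\zeta_N)}\wedge M|\le2\epsilon/3$.

We have $\E|\boldsymbol\zeta_N|^2\le\sum_j\|f_j\|_\infty^2$. On any cube, $e^q\wedge M$ can be uniformly approximated by trigonometric polynomials that are bounded by $M+1$ everywhere. Taking a large cube, we find finitely many complex numbers $a_l$ and real bounded continuous path functions $\bar f_l$ such that
\begin{equation}\label{e:trig}
\limsup_N\E\Big|L_N^{\theta_N}-\sum_la_le^{i\zeta_N(\bar f_l)}\Big|\le\epsilon .
\end{equation}
None of these choices depends on the sequence $(\theta_N)$.

\emph{Step 4: conditioning on the positions at time $t$.} Fix $f=\bar f_l$ and put $\mu_N=\nu_t^{\theta_N}$. Let $g_N(y)$ and $v_N(y)$ be the conditional mean and variance of $f(Y^{\theta_N})$ given $Y_t^{\theta_N}=y$. Define $\mu,g,v$ in the same way for $\theta$. By independence and Taylor's formula,
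\[
\E\big[e^{i\zeta_N(f)}\,\big|\,Y^{\theta_N}_{jt}=y_j,\ j\le N\big]
=e^{i\sqrt N\la\rho(y)-\mu_N,g_N\ra}\prod_j\Big(1-\frac{v_N(y_j)}{2N}+O(N^{-3/2})\Big).
\]
The product equals $e^{-\la\mu_N,v_N\ra/2}+o(1)$ in $L^1(\mu_N^{\otimes N})$.

The drift of $Y^{\theta_N}$ converges uniformly to that of $Y^\theta$. By Girsanov's theorem, their path laws converge in total variation. Hence $\mu_N\to\mu$ and $g_N\mu_N\to g\mu$ in total variation. Since $g_N$ and $g$ are uniformly bounded, $\la\mu_N,|g_N-g|^2\ra\to0$. It follows that
\[
\la\mu_N,v_N\ra=\E f(Y^{\theta_N})^2-\la\mu_N,g_N^2\ra\to\la\mu,v\ra .
\]
So the conditional expectation above equals $e^{-\la\mu,v\ra/2}e^{i\sqrt N\la\rho(y)-\mu_N,g\ra}+o(1)$ in $L^1(\mu_N^{\otimes N})$.

The density $dP_N^{\theta_N}/dQ_N^{\theta_N}$ is the conditional expectation of $L_N^{\theta_N}$ given the positions at time $t$. Conditioning in \eqref{e:trig} and taking real parts proves the proposition. \qed

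\section{Proposition \ref{p:dense}: The directions reached by the common noise}\label{s:dense}

\subsection{The derivative of the conditional law}

Fix $\theta$. Write $\nu_s=\nu_s^\theta$, $\beta_s=b^{\theta_s}(s,\cdot,\nu_s)$ and $\delta\beta_s(y',y)=\delta b^{\theta_s}(s,y',\nu_s,y)$. The adjoint of the linearized Fokker--Planck equation is
\begin{equation}\label{e:dual}
\partial_s\varphi_s+\tfrac12\Delta\varphi_s+\beta_s\cdot D\varphi_s+\int\delta\beta_s(y',\cdot)\cdot D\varphi_s(y')\,\nu_s(dy')=0,\qquad\varphi_t=\psi .
\end{equation}
The integral term maps $C^1$ to $C^\infty$, and maps $L^2$ to $C^\infty$ uniformly for $s\ge t/2$. By Duhamel's formula, each $\psi\in L^2$ gives a solution in $C([0,t];L^2)\cap C^1([0,t);C^\infty)$ that depends continuously on $\psi$. If $\psi$ is smooth, the second regularity holds up to time $t$. For $v\in\cS^d$, define
\[
A_v(s,z)=\big\la\nu_s,\,v^z(s,\cdot,\nu_s)\cdot D\varphi_s\big\ra,\qquad 0<s<t,\ z\in\R^r .
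\]

Let $\nu'=\nu^{\theta+\epsilon h}$, and let $\beta'$ be its drift. By Lemma \ref{l:basic}, $\|\nu'_s-\nu_s\|_*=O(\epsilon)$. Hence $\beta'-\beta=O(\epsilon)$ in every $C^k$, uniformly in time. For smooth $\psi$, Taylor's formula gives
\begin{equation}\label{e:duality}
\begin{aligned}
\frac d{ds}\la\nu'_s-\nu_s,\varphi_s\ra
&=\la\nu'_s,(\beta'_s-\beta_s)\cdot D\varphi_s\ra-\iint\delta\beta_s(y',y)\cdot D\varphi_s(y')\,\nu_s(dy')(\nu'_s-\nu_s)(dy)\\
&=\epsilon\sum_jh^j_sA_{\cD_jb}(s,\theta_s)+O(\epsilon^2).
\end{aligned}
\end{equation}
Thus $(\nu'_t-\nu_t)/\epsilon$ converges as a distribution.

This quotient is also bounded in every $C^k$. Indeed, $\nu'-\nu$ solves the Fokker--Planck equation with drift $\beta$ and source $-\dv((\beta'-\beta)\nu')$. In Duhamel's formula, we use the smoothing of the propagator for $s\le t/2$ and the smoothness of $\nu'_s$ for $s\ge t/2$. So the quotient converges uniformly. As $\nu_t>0$, its limit can be written as $(Sh)\nu_t$, and
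\begin{equation}\label{e:S}
\la\nu_t,\psi\,Sh\ra=\sum_j\int_0^th^j_sA_{\cD_jb}(s,\theta_s)\,ds .
\end{equation}
Since $h$ has compact support in $(0,t)$, this identity extends to $\psi\in L^2$. The first assertion is proved.

\subsection{Density of the range}

By scaling and Blumenthal's zero-one law, almost every $\theta$ has the following property. For every rational $s\in(0,t)$, each standard basis vector of $\R^r$ is a limit point of $(\theta_{s+\tau}-\theta_s)/\sqrt\tau$ as $\tau\downarrow0$. Fix such a path.

\begin{lemma}\label{l:rough}
Suppose that all the derivatives $\partial_z^\alpha A$ and $\partial_s\partial_z^\alpha A$ of a function $A(s,z)$ are continuous on $(0,t)\times\R^r$. If $A(s,\theta_s)=0$ for all $s$, then $\partial_z^\alpha A(s,\theta_s)=0$ and $\partial_sA(s,\theta_s)=0$ for all $s$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $s$ be rational. Take $\tau\downarrow0$ along a sequence for which the rescaled increment tends to the $j$-th basis vector. Then
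\[
0=A(s+\tau,\theta_{s+\tau})=\sqrt\tau\,\partial_{z_j}A(s,\theta_s)+o(\sqrt\tau).
\]
So $\partial_{z_j}A(s,\theta_s)=0$ for rational $s$, and for all $s$ by continuity. Iteration gives the claim for all $\alpha$. Along the same sequence we now have $A(s,\theta_{s+\tau})=O(\tau^{3/2})$. Hence $0=A(s+\tau,\theta_{s+\tau})=\tau\,\partial_sA(s,\theta_s)+o(\tau)$, and we conclude by continuity again.
\end{proof}

Let $\psi\in L^2_0(\nu_t)$ be orthogonal to $S(\Gamma)$, and define the linear space
\[
\mathcal I=\{v\in\cS^d:A_v(s,\theta_s)=0\text{ for all }s\in(0,t)\}.
\]
By \eqref{e:S}, $\cD_jb\in\mathcal I$. Lemma \ref{l:rough} applies to $A_v$, because $\nu_s$ and $\varphi_s$ are $C^1$ in $s$. Since $\partial_{z_j}A_v=A_{\cD_jv}$, the space $\mathcal I$ is stable under $\cD_j$.

Next, differentiate $A_v$ in $s$, using \eqref{e:dual} and the equation for $\nu$. With $w=v^z$, the terms that do not contain $b$ are
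\[
R_v(s,z)=\Big\la\nu_s,\Big(\partial_sw+\tfrac12\int\Delta_y\delta w\,d\nu_s\Big)\cdot D\varphi_s+\tfrac12\Delta(w\cdot D\varphi_s)-\tfrac12w\cdot D\Delta\varphi_s\Big\ra .
\]
The other terms are
\[
\Big\la\nu_s,\ \beta_s\cdot D(w\cdot D\varphi_s)-w\cdot D(\beta_s\cdot D\varphi_s)
+\int\big((\beta_s(y)\cdot D_y)\delta w-(w(y)\cdot D_y)\delta\beta_s\big)(\cdot,y)\,\nu_s(dy)\cdot D\varphi_s\Big\ra .
\]
The second derivatives of $\varphi_s$ cancel here, and for $z=\theta_s$ this expression is $A_{[b,v]}(s,\theta_s)$. Setting $\Lambda_v=R_v+A_{[b,v]}$, we have shown that
\[
(\partial_sA_v)(s,\theta_s)=\Lambda_v(s,\theta_s).
\]

Let $v\in\mathcal I$. By Lemma \ref{l:rough}, both $\Lambda_v$ and $\Lambda_{\cD_jv}$ vanish along $\theta$. The lemma applies to $\Lambda_v$ as well, and \eqref{e:shift} gives
\[
0=\partial_{z_j}\Lambda_v(s,\theta_s)=\Lambda_{\cD_jv}(s,\theta_s)+A_{[\cD_jb,v]}(s,\theta_s).
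\]
Therefore $[\cD_jb,v]\in\mathcal I$. By the Leibniz rule in \eqref{e:shift} and induction, $\mathcal I$ is stable under $[\cD^\alpha b,\cdot\,]$ for all $|\alpha|\ge1$. Hence $\mathfrak L(b)\subset\mathcal I$.

By (H), for each $s$ the field $D\varphi_s$ is a uniform limit of fields $v^{\theta_s}(s,\cdot,\nu_s)$ with $v\in\mathfrak L(b)$. Thus $\la\nu_s,|D\varphi_s|^2\ra=0$, and $\varphi_s$ is constant for $0<s<t$. Letting $s\uparrow t$ shows that $\psi$ is constant, so $\psi=0$. The closure of $S(\Gamma)$ is a real linear subspace, and it therefore equals $L^2_0(\nu_t)$. \qed

\section{Proposition \ref{p:generic}: The bracket condition for generic potentials}\label{s:generic}

We may assume $\sigma_1\ne0$, and we complexify all linear spaces and linear maps. Let $l,a\in\mathbb Z^d$ with $\sigma_1\cdot a\neq0$, and let $\epsilon>0$ be rational. Define $\mathcal O(l,a,\epsilon)$ as the set of real $p$ such that $|v-ae_l|_{0,0}<\epsilon$ for some $v\in\mathfrak L(b^p)$. It is open by Proposition \ref{p:master}. The fields $ae_l$ span a dense subspace of the continuous vector fields, so (H) holds on the intersection $\mathcal R$ of these sets.

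By Baire's theorem, it suffices to prove that each $\mathcal O(l,a,\epsilon)$ is dense. Any given potentials can be absorbed into $F$ and $G$ without affecting Assumption \ref{a:cost}. So we need only approximate $p=0$. Write $U=U^0$ and $b=b^0$.

\subsection{The response to an oscillating potential}

Let $U'[p]$ be the derivative of $p\mapsto U^p$ at $0$ in the direction $p$. For $k\in\mathbb Z^d\setminus\{0\}$, put
\[
c_k=\tfrac12\big(|k|^2+|\sigma^\top k|^2\big),\qquad p_k=(c_ke_k,e_k),\qquad R_k=U'[p_k]-e_k .
\]

\begin{lemma}\label{l:response}
For all $i,j\ge0$, we have $|R_k|_{i,j}\le C_{ij}|k|^{j-1/4}$.
\end{lemma}
\begin{proof}
By Proposition \ref{p:master}, we may differentiate the time-integrated form of \eqref{e:master} in $p$. This shows that $\Phi=U'[p_k]$ solves $\cA_b\Phi-\mathcal N\Phi+c_ke_k=0$ with $\Phi(T)=e_k$, where
\[
\mathcal N\Phi(t,x,m)=\int D_y\delta U(t,x,m,y)\cdot D_x\Phi(t,y,m)\,m(dy).
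\]
Since $\cA_be_k=-c_ke_k+b\cdot De_k$, It\^o's formula gives
\[
R_k(t,x,m)=-\E\int_t^T\big(\mathcal NR_k+\mathcal Ne_k-b\cdot De_k\big)(s,X_s,m_s)\,ds .
\]
Here $m_s$ is the flow of \eqref{e:mv} started from $m$ at time $t$, and $X$ follows the dynamics in \eqref{e:mv} with this flow and with $X_t=x$.

Given $\tilde W$, both $m_s$ and the law of $X_s$ satisfy \eqref{e:smooth}, with $s-t$ in place of $s$. One integration by parts gives
\[
|\mathcal NR_k(s,X_s,m_s)|\le C(s-t)^{-1/2}\sup_{x,m}|R_k(s,x,m)| .
\]
Integrating the oscillating factor by parts $j$ times, we find for $j=1,2$ that
\[
\big|\E\big[(\mathcal Ne_k-b\cdot De_k)(s,X_s,m_s)\big]\big|\le C|k|^{1-j}(s-t)^{-j/2}.
\]
The geometric mean of these two bounds is $C|k|^{-1/2}(s-t)^{-3/4}$, which is integrable. The singular Gronwall lemma yields
\begin{equation}\label{e:R0}
|R_k|_{0,0}\le C|k|^{-1/2}.
\end{equation}
On the other hand, Proposition \ref{p:master} with $n=n_0+j$ and Sobolev embedding give
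\begin{equation}\label{e:R1}
|R_k|_{i,j}\le C_{ij}|k|^{j+n_0+3}\qquad\text{for all }i,j .
\end{equation}

We interpolate by means of the inequalities
\begin{equation}\label{e:interp}
|\Phi|_{i,0}^2\le C|\Phi|_{i-1,0}|\Phi|_{i+1,0},\qquad|\Phi|_{i,j}^2\le C|\Phi|_{i,j-1}|\Phi|_{i,j+1}.
\end{equation}
The second is Landau's inequality. For the first, apply Landau's inequality to $\delta^{i-1}\Phi$ on the segments from $m$ to $\delta_y$ and from $m$ to $\ell$, and subtract the two derivatives at $m$. Iterating \eqref{e:interp} gives $|R_k|_{i,0}\le C|R_k|_{0,0}^{1-i/I}|R_k|_{I,0}^{i/I}$. By \eqref{e:R0} and \eqref{e:R1}, this is at most $C|k|^{-1/3}$ for large $I$. Similarly, $|R_k|_{i,j}\le C|R_k|_{i,0}^{1-j/J}|R_k|_{i,J}^{j/J}\le C|k|^{j-1/4}$ for large $J$.
\end{proof}

\subsection{Recovering a low frequency}

Fix $n=n_0+3$ and an integer $M\ge2n+7$. For a large integer $K$, set
\[
k_1=Ka,\qquad k_2=l-2Ka,\qquad\mathcal K=\{\pm k_1,\pm k_2\},\qquad p=K^{-M}\sum_{k\in\mathcal K}p_k .
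\]
Then $p$ is real and tends to $0$ in $(H^{M-3})^2$ as $K\to\infty$. Since $M$ can be arbitrarily large, it remains to show that $p\in\mathcal O(l,a,\epsilon)$ for large $K$. Write
\begin{equation}\label{e:decomp}
K^MU^p=K^MU+\sum_{k\in\mathcal K}(e_k+R_k)+K^MQ .
\end{equation}
With $p_z=p(\cdot+\sigma z)$, formula \eqref{e:cU} gives
\[
Q^z(t,\cdot,\nu)=\int_0^1(1-s)\,D_p^2\cU_t(z,\nu,sp_z)[p_z,p_z]\,ds .
\]
We have $\|\partial_{z_1}^jp_z\|_{n+1}\le C_jK^{j+n+3-M}$. So each derivative in $z_1$ costs at most a factor $CK$, while the space $H^{n+1}$ stays fixed. Consequently
\begin{equation}\label{e:Q}
K^M|\cD_1^jQ|_{2,3}\le C_jK^{j+2n+6-M}\le C_jK^{j-1}\qquad\text{for all }j\ge0 .
\end{equation}

The operator $\mathcal E=\cD_1/(iK\sigma_1\cdot a)$ has eigenvalues $\pm1$ on $e_{\pm k_1}$ and $\mp2+O(1/K)$ on $e_{\pm k_2}$. Choose polynomials $q_1,q_2$, independent of $K$, that vanish to order $M+1$ at $0$ and satisfy
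\[
q_1(1)=q_2(-2)=1,\qquad q_1(-1)=q_1(\pm2)=q_2(2)=q_2(\pm1)=0 .
\]
Apply $q_\iota(\mathcal E)$, $\iota=1,2$, to \eqref{e:decomp}. The first term on the right becomes $O(1/K)$ in each seminorm, because of the zero of $q_\iota$ at $0$. Lemma \ref{l:response} and \eqref{e:Q} control the other terms, and we obtain
\[
\big|K^Mq_\iota(\mathcal E)U^p-e_{k_\iota}\big|_{2,j}\le CK^{j-1/4},\qquad j\le3 .
\]
Take the gradient in $x$, and divide by $iK$ for $\iota=1$ and by $-2iK$ for $\iota=2$. This produces fields $v_1,v_2$ in the span of $\{\cD_1^jb^p:j\ge1\}$ with
\[
|v_\iota-ae_{k_\iota}|_{2,j}\le CK^{j-1/4},\qquad j\le2 .
\]
Each term of a double bracket contains two space derivatives and at most two measure derivatives. Since $[ae_k,ae_{k'}]=i\,(a\cdot(k'-k))\,ae_{k+k'}$ and $2k_1+k_2=l$, it follows that
\[
[v_1,[v_1,v_2]]=-6K^2|a|^4\,ae_l+O(K^{7/4})
\]
uniformly in $(t,x,m)$. Dividing by $-6K^2|a|^4$ shows that $p\in\mathcal O(l,a,\epsilon)$ for large $K$. \qed

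\section{Proposition \ref{p:nash}: The $N$-player game}\label{s:nash}

This comparison is due to \cite{CDLL19,DLR19}. We include a proof for our setting. Let $u^i(t,x)=U^p(t,x_i,\rho(x))$. Then
\[
D_ju^i=\mathbf 1_{i=j}D_xU^p(t,x_i,\rho(x))+\frac1ND_y\delta U^p(t,x_i,\rho(x),x_j).
\]
Differentiating again and using \eqref{e:master}, we see that $(u^i)$ solves \eqref{e:nash} up to a uniform error $O(1/N)$, with the same terminal values. Put $w^i=v^i-u^i$. The maximum principle bounds $v^i$, and hence $w^i$, uniformly in $N$. By It\^o's formula along $\hat X^{(N)}$,
\[
dw^i=\big(-\tfrac12|D_iw^i|^2+E^i\big)dt+dM^i,\qquad E^i=\sum_{j\ne i}D_ju^i\cdot D_jw^j+O(1/N),
\]
where $M^i$ is a martingale with $d\la M^i\ra\ge|D_iw^i|^2dt$. Since $D_ju^i=O(1/N)$ for $j\ne i$,
\[
\sum_i|E^i|^2\le C\sum_i|D_iw^i|^2+\frac CN .
\]

The function $\chi(w)=e^w-1-w$ satisfies $\chi''-\chi'=1$, and $(\chi')^2\le C\chi$ on bounded sets. Apply It\^o's formula to $\chi(w^i)$, sum over $i$ and use Young's inequality. As $w^i(T)=0$,
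\[
\sum_i\E\chi(w^i_t)+\frac14\sum_i\E\int_t^T|D_iw^i|^2ds\le C\int_t^T\sum_i\E\chi(w^i_s)\,ds+\frac CN .
\]
Gronwall's lemma gives $\sum_i\E\int_0^T|D_iw^i|^2ds\le C/N$. The $i$-th drift of the Nash equilibrium differs from that of \eqref{e:particle} by $-D_iw^i+O(1/N)$. By Girsanov's theorem, applied to the individual noises, the relative entropy of the two joint laws is at most $C/N$. Pinsker's inequality finishes the proof. \qed

\section{Further remark: Sharpness}\label{s:sharp}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
By Proposition \ref{p:nash}, we may replace $\hat X^{(N)}$ by $X^{(N)}$. Let $m_t^\theta$ be $\nu^\theta_t$ translated by $\sigma\theta_t$, and consider the statistic
\[
\Xi_N(x,\theta)=\sqrt N\la\rho(x)-m^\theta_t,\cos\ra .
\]
Let $\varphi$ solve \eqref{e:dual} with $\psi=\cos(\cdot+\sigma\theta_t)$. It\^o's formula and the calculation in \eqref{e:duality} give
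\[
d\la\rho(Z_s)-\nu_s,\varphi_s\ra=\frac1N\sum_iD\varphi_s(Z_{is})\,dW_{is}+O(\|\rho(Z_s)-\nu_s\|_*^2)\,ds .
\]
Use Lemma \ref{l:basic} and the martingale central limit theorem. Given $\tilde W=\theta$, the variables $\Xi_N(X^{(N)}_t,\theta)$ and $\Xi_N(\bar X^{(N)}_t,\theta)$ are asymptotically centered Gaussian, with respective variances
\[
s_1(\theta)=\mathrm{Var}_{m_0}(\varphi_0)+\int_0^t\la\nu_s,|D\varphi_s|^2\ra\,ds,\qquad s_0(\theta)=\mathrm{Var}_{\nu_t}(\psi).
\]

Let $p=0$. By uniqueness, $U^0$ is invariant under simultaneous translation of $x$ and $m$. Hence $b^0(s,\cdot,\ell)=0$, $\nu_s=\ell$, and $\delta U^0(s,x,\ell,y)$ is a convolution kernel. Let $a_s$ be its eigenvalue on $e_1$. Differentiating \eqref{e:master} at $m=\ell$ in the direction $e_1$ gives
\[
a'-a-a^2+\tfrac12=0,\qquad a_T=0 .
\]
So $a_s>0$ for $s<T$. Equation \eqref{e:dual} has the solution $\varphi_s=\exp(-\int_s^t(\frac12+a))\,\psi$. Therefore, for every $\theta$,
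\[
s_1=\frac12\Big(e^{-\int_0^t(1+2a)}+\int_0^te^{-\int_s^t(1+2a)}\,ds\Big)<\frac12=s_0 .
\]
In this case $\Xi_N$ does not depend on $\theta$, and the first assertion follows.

As $p\to0$, we have $b^p\to b^0$ in every $|\cdot|_{i,j}$. By Gronwall's lemma, $s_0$ and $s_1$ converge uniformly in $\theta$. So for $p$ near $0$ there is $c>0$ with $c\le s_0(\theta)-s_1(\theta)\le1$ for all $\theta$.

Suppose that $\sqrt N\varepsilon_N$ is bounded along a subsequence. Replacing $\tilde W$ by $\tilde W+\varepsilon_NW'$ in $\Xi_N$ adds a term $r_N$ that depends only on $(\tilde W,W')$. By Lemma \ref{l:basic}, $|r_N|\le C\|W'\|_\infty$ along the subsequence. For $u>0$, the expectations of $\cos(u\,\Xi_N(\,\cdot\,,\tilde W+\varepsilon_NW'))$ in the two systems differ by
\[
\E\Big[\big(e^{-u^2s_1(\tilde W)/2}-e^{-u^2s_0(\tilde W)/2}\big)\cos(ur_N)\Big]+o(1).
\]
For $u\le1$, this is at least $c'u^2-Cu^4+o(1)$ with $c'>0$. Fixing a small $u$ shows that $d_N(t,\varepsilon_N)$ does not tend to zero.
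\end{proof}

\section{Appendix}

We prove Proposition \ref{p:master}. The argument combines the monotonicity estimate of \cite{LL07} with a contraction on short intervals, as in \cite{CD18,CDLL19}. For higher regularity of master equations in short time, see also \cite{MZZ26}.

Fix $n\ge n_0$ and a ball of potentials in $(H^{n+1})^2$. Let $\mathsf P_s=e^{s\Delta/2}$, which gains one derivative at a cost $Cs^{-1/2}$. Recall that $H^n$ is an algebra and acts boundedly on $H^{-n}$. Given $(t,z,\nu,p)$, put $B_s=\tilde W_s-\tilde W_t$, and let $\E_s$ be the conditional expectation given $B$ up to time $s$. Consider the system
\begin{equation}\label{e:fb}
\begin{aligned}
\nu_s&=\mathsf P_{s-t}\nu+\int_t^s\mathsf P_{s-\tau}\dv(\nu_\tau Du_\tau)\,d\tau,\\
u_s&=\E_s\Big[\mathsf P_{T-s}g+\int_s^T\mathsf P_{\tau-s}\big(f_\tau-\tfrac12|Du_\tau|^2\big)d\tau\Big],
\end{aligned}
\end{equation}
where
\[
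f_\tau=F^{z+B_\tau}(\cdot,\nu_\tau)+V_1(\cdot+\sigma B_\tau),\qquad g=G^{z+B_T}(\cdot,\nu_T)+V_2(\cdot+\sigma B_T).
\]
We look for a bounded progressively measurable process $u$ with values in $H^{n+1}$. For such a $u$, the first equation has a unique bounded solution in $H^{-n}$. This solution lies in $\cP$, since it is the law of a diffusion with drift $-Du$.

\emph{Step 1: a priori bounds.} A solution satisfies $du=-(\frac12\Delta u-\frac12|Du|^2+f)\,ds+dM$ in $H^{n-1}$, for a martingale $M$. Pair $Du$ with the solution of the first equation started from a Dirac mass at time $s$. The terms involving $u$ cancel, and we get $|Du_s|\le\sup|Dg|+T\sup|Df|$. The product estimate $\||Du|^2\|_n\le C\|Du\|_\infty\|u\|_{n+1}$ and the singular Gronwall lemma then give
\begin{equation}\label{e:ap1}
\|u_s\|_{n+1}\le C_1 .
\end{equation}

Take two solutions with the same $(z,p)$ and with initial measures $\nu,\nu'$. Put $w=u-u'$ and $\eta_s=\nu_s-\nu'_s$. The drift of $\la\eta_s,w_s\ra$ is $-\frac12\la\nu_s+\nu'_s,|Dw_s|^2\ra-\la\eta_s,f_s-f'_s\ra$. Monotonicity therefore implies
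\[
\E\int_t^T\la\nu'_s,|Dw_s|^2\ra\,ds\le2\la\eta_t,w_t\ra\le2\|\eta_t\|_{-n}\|w_t\|_{n+1}.
\]
Subtract the two systems, writing the difference of the fluxes as $\eta\,Du+\nu'Dw$. Since $\|\dv(\nu'Dw)\|_{-n}\le C\la\nu',|Dw|\ra$, the singular Gronwall lemma gives
\begin{align*}
\sup_s\E\|\eta_s\|_{-n}&\le C\|\eta_t\|_{-n}+C\big(\|\eta_t\|_{-n}\|w_t\|_{n+1}\big)^{1/2},\\
\sup_s\E\|w_s\|_{n+1}&\le C\sup_s\E\|\eta_s\|_{-n}.
\end{align*}
As $w_t$ is deterministic, it follows that
\begin{equation}\label{e:ap2}
\sup_s\E\|u_s-u'_s\|_{n+1}\le C_2\|\nu-\nu'\|_{-n}.
\end{equation}
In particular, solutions are unique. The constants $C_1,C_2$ do not depend on $t$.

\emph{Step 2: existence and smooth dependence.} Define $\cU_t(z,\nu,p)=u_t$ when a solution exists. Suppose that solutions starting at time $t_1$ exist for all data, and that $\cU_{t_1}$ has bounded derivatives of all orders. This is true for $t_1=T$. For $t\in[t_1-\tau_0,t_1]$, consider \eqref{e:fb} on $[t,t_1]$ with terminal value
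\[
\cU_{t_1}\big(z+B_{t_1},\nu_{t_1},p(\cdot+\sigma B_{t_1})\big).
\]
Let $u$ range over the ball of radius $C_1+1$ for the norm $\sup_s\|u_s\|_{L^\infty(\Omega;H^{n+1})}$.

For small $\tau_0$, a Neumann series solves the first equation. Its solution has bounded derivatives of all orders in $(\nu,u)$, and its Lipschitz constant in $u$ is $O(\sqrt{\tau_0})$. Substitution in the second equation defines a map $\mathcal T(z,\nu,p;u)$ with bounded derivatives of all orders. Here we use that $p\mapsto p(\cdot+\sigma B_s)$ is a linear isometry. By \eqref{e:ap1} and \eqref{e:ap2}, we can choose $\tau_0$ independently of $t_1$ so that $\mathcal T$ preserves the ball and is $\frac12$-Lipschitz in $u$.

The fixed point is Lipschitz in $(z,\nu,p)$. Taylor's formula shows that its derivative is $(I-D_u\mathcal T)^{-1}D_{(z,\nu,p)}\mathcal T$. By induction, its derivatives of all orders exist and are bounded. Concatenating with the solution on $[t_1,T]$ gives a solution on $[t,T]$. After finitely many steps, we obtain $\cU_t$ for all $t$, with the asserted bounds.

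\emph{Step 3: the master equation.} Let $p$ be smooth. By uniqueness, $U^p(t,\cdot,m):=\cU_t(0,m,p)$ does not depend on $n$. Translating \eqref{e:fb} in space gives \eqref{e:cU}, and restarting it at time $s$ gives $u_s=(U^p)^{B_s}(s,\cdot,\nu_s)$ when $z=0$. The functions $\delta^iU^p$ are the derivatives of $\cU_t$ in the directions $\delta_{y_1}-\ell,\dots,\delta_{y_i}-\ell$. Since $n$ is arbitrary, all the seminorms $|U^p|_{i,j}$ are finite. Moreover,
\[
U^p(t,\cdot,m)=\E\Big[\mathsf P_h(U^p)^{B_{t+h}}(t+h,\cdot,\nu_{t+h})+\int_t^{t+h}\mathsf P_{\tau-t}\big(f_\tau-\tfrac12|Du_\tau|^2\big)d\tau\Big].
\]
Expand the first term in $B_{t+h}$ and in $\nu_{t+h}-m$. The former is centered with variance of order $h$, and the latter is $O(h)$ in $H^{-n_0}$. Hence $U^p$ is Lipschitz in $t$. By \eqref{e:interp}, all its space and measure derivatives are continuous in $t$.

Dividing the same expansion by $h$ and letting $h\downarrow0$ gives \eqref{e:master}. This equation expresses $\partial_tU^p$ through space and measure derivatives, so induction gives $U^p\in\cS$. Finally, by It\^o's formula, any solution of \eqref{e:master} in $\cS$ generates a solution of \eqref{e:fb}. Uniqueness follows from Step 1. \qed

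\begin{thebibliography}{99}\small
\bibitem{AL26} M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
\bibitem{BZ99} G. Ben Arous and O. Zeitouni. Increasing propagation of chaos for mean field models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 1999.
\bibitem{BF02} A. Bensoussan and J. Frehse. Smooth solutions of systems of quasilinear parabolic equations. \emph{ESAIM Control Optim. Calc. Var.} 8, 2002.
\bibitem{CDLL19} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.
\bibitem{CJ26} P. Cardaliaguet and B. Jourdain. Regularization of a mean-field SDE by an additive common noise: the conditional expectation case. arXiv:2605.11785, 2026.
\bibitem{CD18} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I, II}. Springer, 2018.
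\bibitem{DLR19} F. Delarue, D. Lacker and K. Ramanan. From the master equation to mean field game limit theory: a central limit theorem. \emph{Electron. J. Probab.} 24, 2019.
\bibitem{DLR20} F. Delarue, D. Lacker and K. Ramanan. From the master equation to mean field game limit theory: large deviations and concentration of measure. \emph{Ann. Probab.} 48, 2020.
\bibitem{FS13} P. Friz and A. Shekhar. Doob--Meyer for rough paths. \emph{Bull. Inst. Math. Acad. Sin. (N.S.)} 8, 2013.
\bibitem{HM11} M. Hairer and J. Mattingly. A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs. \emph{Electron. J. Probab.} 16, 2011.
\bibitem{HMC06} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.
\bibitem{JKLM23} J. Jalowy, Z. Kabluchko, M. L\"owe and A. Marynych. When does the chaos in the Curie--Weiss model stop to propagate? arXiv:2307.05335, 2023.
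\bibitem{JSY23} J. Jian, Q. Song and J. Ye. Convergence rate of LQG mean field games with common noise. arXiv:2307.00695, 2023.
\bibitem{Lac23} D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. \emph{Probab. Math. Phys.} 4, 2023.
\bibitem{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{LeC86} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{MP06} J. Mattingly and \'E. Pardoux. Malliavin calculus for the stochastic 2D Navier--Stokes equation. \emph{Comm. Pure Appl. Math.} 59, 2006.
\bibitem{MZZ26} C. Mou, J. Zhang and J. Zhou. Local well-posedness of general mean field game master equations. arXiv:2606.29132, 2026.
\bibitem{Nik24} P. Nikolaev. Quantitative relative entropy estimates for interacting particle systems with common noise. arXiv:2407.01217, 2024.
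\bibitem{Oco88} D. Ocone. Stochastic calculus of variations for stochastic partial differential equations. \emph{J. Funct. Anal.} 79, 1988.
\bibitem{ST85} T. Shiga and H. Tanaka. Central limit theorem for a system of Markovian particles with mean field interactions. \emph{Z. Wahrsch. Verw. Gebiete} 69, 1985.
\bibitem{Szn84} A.-S. Sznitman. Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated. \emph{J. Funct. Anal.} 56, 1984.
\bibitem{XZ18} H. Xing and G. \v Zitkovi\'c. A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Ann. Probab.} 46, 2018.
\end{thebibliography}

\end{document}
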